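\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{\bf Inference with the unsmoothed zero-one loss in high dimensions: irrelevant covariates break the cube-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal linear decision rule is defined by the zero-one loss, but inference on its driving factors usually relies on a convex surrogate or a kernel approximation. The exact minimizer converges only at the cube-root rate, even when the relevant covariates are known. We show that this barrier disappears when there are more covariates than observations. Suppose that a fixed number of covariates are relevant and that the other $p\ge n$ are symmetric, locally dependent noise. With a light $\ell_0$ penalty, the exact minimizer of the zero-one loss estimates the relevant coefficients at the rate $(\log p/n)^{2/5}$. It is thus faster than the same procedure run on the relevant covariates alone. For identically distributed noise blocks, the coordinatewise median of three fits is minimax optimal for the whole coefficient vector. When the Bayes rule is linear, we also obtain confidence intervals with exact asymptotic coverage and nearly optimal length, without a kernel, a Hessian estimate or a decorrelation step. The results extend to weighted classification with estimated nuisance parameters.
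\end{abstract}

\section{Introduction}

In prediction and in precision medicine, one wants to know which covariates drive the best decision rule. That rule minimizes a zero-one loss, which is discontinuous, so high-dimensional inference has mostly been developed for convex surrogates. Ning and Liu (2017) treated smooth losses through a decorrelated score. Liang, Ning, Smith and Zhao (2024) used two kernel approximations to cover piecewise linear losses such as the hinge loss. They noted that the surrogate minimizer can differ from the optimal linear rule, and they left open inference for the zero-one loss with no relaxation at all.

The exact minimizer of the zero-one loss is the maximum score estimator of Manski (1975). In fixed dimension it converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990). Chen and Lee (2018a,b) introduced best-subset and $\ell_0$-penalized versions, with a penalty large enough to keep irrelevant covariates out. For $p\gg n$, Mukherjee, Banerjee and Ritov (2021) obtained a cube-root rate up to logarithms, showed it to be optimal in the absence of smoothness, and left inference open. Takatsu and Kuchibhotla (2025) constructed confidence sets for the whole coefficient vector.

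Faster rates have been obtained by changing the procedure. Under two derivatives, kernel smoothing gives the optimal rate $n^{-2/5}$ (Horowitz, 1992, 1993). Feng, Ning and Zhao (2022) proved the sparse analogue $(s\log p/n)^{2/5}$, and Feng, Duan, Ning and Zhao (2024) derived a smoothed decorrelated score test. Other routes average over many subsamples (Shi, Lu and Song, 2018; Banerjee, Durot and Sen, 2019) or assume enough structure for a surrogate to have the right target (Liu, Liu, Sasaki and Wan, 2026).

We show that in high dimensions the loss need not be changed. If the $\ell_0$ penalty is light enough to admit some irrelevant covariates, the exact minimizer attains the kernel-smoothing rate on the relevant ones. The Bayes rule need not be linear for this result. When it is linear, we prove that an unpenalized coefficient is asymptotically median unbiased, which yields confidence intervals. In least squares, appending noise covariates is known to act as a ridge penalty (Kobak, Lomond and Sanchez, 2020). Here it changes the exponent of the rate. Our main tool is a comparison inequality for expected maxima of zero-one criteria, whose error is far smaller than the fluctuations of the criterion.

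Sections~\ref{sec:method} and~\ref{sec:general} describe the procedure for classification and for the weighted framework. Section~\ref{sec:theory} states its properties, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplemental Materials.

\section{Statistical inference for classification problems}\label{sec:method}

\subsection{A classification problem}

We observe $n$ independent copies of a label $A\in\{-1,1\}$ and covariates $X=(X_0,\bar X)$, where $\bar X\in\bR^{k+p}$. We fix the scale of a linear rule by giving $X_0$ the coefficient one, and define
\[
L(\beta)=\bP\{A(X_0+\bar X^\top\beta)<0\}.
\]
Write $|\cdot|$ for the Euclidean norm. The target $\beta^*$ minimizes $L$ over $|\beta|\le M$, where $M\ge 1$ is a constant.

\subsection{Lightly penalized zero-one loss}

Let $\cU$ be a set of unpenalized coordinates, possibly empty. Define
\begin{equation}\label{eq:est}
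\widehat\beta\in\operatorname*{arg\,min}_{|\beta|\le M}\Big[\frac1n\sum_{i=1}^n1\{A_i(X_{i0}+\bar X_i^\top\beta)<0\}+\lambda\sum_{l\notin\cU}1\{\beta_l\ne0\}\Big],
\qquad \lambda=\frac{\log p}{nh}.
\end{equation}
The number $h$ only parametrizes the penalty. Ties are broken by a rule that commutes with sign changes of the columns of $\bar X$ and with permutations of the penalized columns. Any rule acquires this property if a random sign change and permutation are applied first.

\begin{remark}
The mechanism is as follows. A covariate that is not selected cannot lower the training error by more than $\lambda$, even after all other coefficients are refitted. The profiled criterion therefore has no deep local dips along most irrelevant directions. The proofs transfer this property to the relevant directions. Heuristically, the selected noise blurs the decision boundary over a width $h$, as a kernel would.
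\end{remark}

\subsection{Construction of confidence interval}

To make inference on $\beta_l^*$, take $\cU=\{l\}$ and split the data into $B$ parts, each of size $n$. Compute \eqref{eq:est} on each part and report
\begin{equation}\label{eq:ci}
\mathrm{CI}_l=\Big[\min_{b\le B}\widehat\beta_l^{(b)},\ \max_{b\le B}\widehat\beta_l^{(b)}\Big].
\end{equation}
This is the convex hull interval of Kuchibhotla, Balakrishnan and Wasserman (2024). Its nominal level is $1-2^{1-B}$, so $B=6$ exceeds $95\%$. Its validity rests on median unbiasedness, which Theorem~\ref{thm:med} supplies. For estimating the whole vector, we let $\bar\beta$ be the coordinatewise median of three independent fits with $\cU=\emptyset$.

\section{A general classification framework}\label{sec:general}

Liang et al.\ (2024) treat missing labels and individualized treatment rules through the weighted loss
\[
\bE\big[W_1(X)1\{d(X)\ne1\}+W_{-1}(X)1\{d(X)\ne-1\}\big].
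\]
In practice $W_a$ is replaced by a doubly robust weight $\widehat W_a$. We fit its nuisance parameters on a separate sample and then remove the weights by randomization, in the spirit of Zadrozny, Langford and Abe (2003). Given a bound $\bar W\ge|\widehat W_1-\widehat W_{-1}|$, draw for each observation a label $\widetilde A\in\{-1,1\}$ with mean $(\widehat W_1-\widehat W_{-1})/\bar W$, and apply Section~\ref{sec:method} to $(\widetilde A,X)$.

Let $A^\circ$ be an ideal label with $\bE[A^\circ\mid X]=\{W_1(X)-W_{-1}(X)\}/\bar W$. Its classification error is an increasing affine function of the weighted loss, so the target rule is unchanged.

\section{Theoretical properties}\label{sec:theory}

\subsection{Asymptotic properties without nuisance parameters}

After a relabelling unknown to the statistician, write $\bar X=(U,Z)$ with $U\in\bR^k$ and $Z\in\bR^p$, where $k$ is fixed and $p\ge n$. Unless stated otherwise, $\cU$ consists of coordinates of $U$. Put $T=X_0+U^\top\beta_U^*$. The law of the data may change with $n$.

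\begin{enumerate}[label=(\alph*)]
\item We have $|U|\le M$ and $\bE UU^\top\succeq I/M$. The vector $Z$ is independent of $(A,X_0,U)$ and has the same law as $-Z$. It satisfies $\bE e^{x^\top Z}\le e^{M^2|x|^2}$ for all $x$, and $\bE Z_l^2\ge1/M$ for all $l$. There are sets $N_l\ni l$ of size at most $p/n$, with $l'\in N_l$ if and only if $l\in N_{l'}$, such that $Z_l$ is independent of $(Z_{l'})_{l'\notin N_l}$.
\item Given $U=u$, the pair $(A,T)$ has a density $f_a(t\mid u)\le M$. For $|t|\le1/M$, this density is at least $1/M$ and has two derivatives in $t$ bounded by $M$.
\item We have $\beta^*=(\beta_U^*,0)$ and $|\beta^*|\le M-1$, and $L(\beta)-L(\beta^*)\ge|\beta-\beta^*|^2/M$ for $|\beta|\le M$.
\end{enumerate}

Condition (a) allows $U$ to contain an intercept, discrete covariates, and covariates that affect the label but not the optimal rule. The noise may be Gaussian or discrete, and may consist of dependent blocks or form a moving average. In a low-dimensional problem, the requirements on $Z$ can be met by appending coin flips. Condition (b) is second-order smoothness near the decision boundary. For Condition (c), suppose that $\mathrm{Cov}(Z)\succeq cI$. By the Paley--Zygmund inequality, quadratic growth then holds if $\bE[A\mid X]\,\sgn(T)\ge c\min(1,|T|)$. It also holds without a linear Bayes rule if $U$ contains an intercept and $L(\beta_U,0)-L(\beta^*)\ge c\min(1,|\beta_U-\beta_U^*|^2)$ on $\bR^k$, as one sees by conditioning on $Z$.

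\begin{theorem}\label{thm:rate}
Assume Conditions (a)--(c) and $(\log p/n)^{1/3}\le h\le(\log n)^{-3}$. There are $C$ and $n_0$, depending only on $k$ and $M$, such that for $n\ge n_0$,
\[
\bE|\widehat\beta_U-\beta_U^*|^2\le C\Big(\frac{\log p}{nh}+h^4\Big).
\]
\end{theorem}

The two terms have the form of the variance and squared bias of a kernel estimator with bandwidth $h$. They balance at $\lambda=(\log p/n)^{4/5}$, where the error is of order at most $(\log p/n)^{2/5}$. This is $o(n^{-1/3})$ whenever $\log p=o(n^{1/6})$. Deleting the irrelevant covariates would therefore slow the estimator down.

\begin{corollary}\label{cor:minimax}
Assume Conditions (a)--(c), $\log p\le\sqrt n$ and $\lambda=(\log p/n)^{4/5}$. Suppose that the law of $Z$ is invariant under a group of coordinate permutations whose orbits all have at least $n$ elements, as when $Z$ consists of $n$ or more i.i.d.\ blocks. Then, for large $n$,
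\[
\bE|\bar\beta-\beta^*|^2\le C(\log p/n)^{4/5}.
\]
If $M$ is a sufficiently large constant, every estimator has risk at least $c(\log p/n)^{4/5}$ at some law satisfying these assumptions.
\end{corollary}

Thresholding $\bar\beta$ consequently recovers the driving factors once their coefficients are of larger order than $(\log p/n)^{2/5}$. For confidence intervals we need one more condition, which holds for any fixed law of $(A,X_0,U)$.

\begin{enumerate}[label=(\alph*)]\setcounter{enumi}{3}
\item Every penalized coordinate of $\beta_U^*$ is either zero or of larger order than $h$.
\end{enumerate}

\begin{theorem}\label{thm:med}
Assume Conditions (a)--(d), $\log p=n^{o(1)}$, and $h=n^{-\iota}$ for a fixed $\iota\in(1/5,1/3)$. For $l\in\cU$,
\[
\bP\big\{|\widehat\beta_l-\beta_l^*|\le(nh)^{-1/2}(\log p)^{-3}\big\}\to0.
\]
Suppose also that $f_1(0\mid\cdot)=f_{-1}(0\mid\cdot)$, which holds when the Bayes rule is $\sgn(T)$. Then $\bP(\widehat\beta_l>\beta_l^*)\to1/2$ and $\bP(\widehat\beta_l<\beta_l^*)\to1/2$.
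\end{theorem}

The two theorems together show that the error is of exact order $(nh)^{-1/2}$, up to powers of $\log p$.

\begin{corollary}\label{cor:ci}
Under all the assumptions of Theorem~\ref{thm:med} and for fixed $B$, the coverage of \eqref{eq:ci} tends to $1-2^{1-B}$, and its expected length is $O(n^{-(1-\iota)/2}\sqrt{\log p})$. If instead $l$ is a coordinate of $Z$, the coverage is at least $1-2^{1-B}$ for every $n$.
\end{corollary}

These intervals are polynomially shorter than $n^{-1/3}$. As $\iota$ decreases to $1/5$, their exponent approaches the optimal value $2/5$ of the low-dimensional problem.

\subsection{Asymptotic properties with nuisance parameters}

\begin{enumerate}[label=(\alph*)]\setcounter{enumi}{4}
\item For a constant $\bar W$, we have $|\widehat W_1-\widehat W_{-1}|\le\bar W$ and $|W_1-W_{-1}|\le\bar W/2$. With expectations taken given the sample used for the nuisance parameters, $\sup_{a,x}|\bE[\widehat W_a\mid X=x]-W_a(x)|=o_p(n^{-1/2})$.
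\end{enumerate}

For doubly robust weights, the last requirement is the product-rate condition used by Liang et al.\ (2024).

\begin{corollary}\label{cor:nuis}
Assume Condition (e), and let the assumptions of any result above hold for $(A^\circ,X)$. Then its conclusions hold for the procedure of Section~\ref{sec:general}, with bounds on expectations read as $O_p$ bounds and coverage changed by $o(1)$.
\end{corollary}

Only the contrast $W_1-W_{-1}$ has to be free of $Z$. The propensity score and the main effects may depend on all covariates.

\section{Discussion}\label{sec:disc}

We have shown that the zero-one loss supports optimal estimation and valid inference in high dimensions without relaxation. Several questions remain. First, the number of relevant covariates is fixed, and the proofs use both the symmetry of $Z$ and its independence from $(A,X_0,U)$. Second, we do not identify the limit law of $\widehat\beta_l$. We conjecture that it is normal with variance of order $(nh)^{-1}$. Third, \eqref{eq:est} is a mixed integer program. Our results concern its exact solution, and we make no claim about computation or small-sample performance.

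\appendix
\begin{center}{\large\bf Supplemental Materials}\end{center}

Throughout, $n$ is large, and $c,C$ and the constants in $O(\cdot)$ depend only on $k$ and $M$. Put $r_0=1/M$, $v_0=1/(4M)$ and $e_n=h^4+1/n$. The range of $h$ gives $1/n\le\lambda\le h^2$.

\section{Localization}

Set $m=AT$, $u=AU$ and $z=AZ$. By Condition (a), $z$ has the law of $Z$ and is independent of $(m,u)$. Let $P$ be the law of $\varepsilon U$, where $\varepsilon$ is an independent random sign. With respect to $ds\,P(du)$, the pair $(-m,u)$ has density
\[
q(s,u)=\bE[2f_\varepsilon(-\varepsilon s\mid U)\mid\varepsilon U=u].
\]
This density is bounded. For $|s|\le r_0$ it is at least $2/M$ and has two bounded derivatives in $s$. Define $\Phi(s)=\bP(m+s\ge0)$, $\nu(du)=q(0,u)P(du)$, and
\[
V=-\int\partial_sq(0,u)\,uu^\top dP,\qquad w=\frac1{\Phi'(0)}\int\partial_sq(0,u)\,u\,dP.
\]
We have $L(\beta^*+(\theta,0))-L(\beta^*)=-\theta^\top\int u\,d\nu+\frac12\theta^\top V\theta+O(|\theta|^3)$. Condition (c) and a Taylor expansion therefore give, for $|s|\le r_0$,
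\begin{equation}\label{eq:foc}
\int u\,d\nu=0,\qquad\tfrac12\theta^\top V\theta\ge4v_0|\theta|^2,\qquad\Big|\int q(s,u)(u-ws)\,dP\Big|\le Cs^2.
\end{equation}
If $f_1(0\mid\cdot)=f_{-1}(0\mid\cdot)$, then $\nu$ is symmetric. We write $t=(\theta,\gamma)\in\bR^k\times\bR^p$.

\begin{lemma}\label{lem:max}
Let $g_1,\dots,g_n$ be independent copies of $g(t)=\varphi(x^\top t)$, where $\bE(x^\top t)^2\le C|t|^2$ and $\varphi$ is a random $\{0,1\}$-valued function. Suppose that, given $x$, the probability that $\varphi$ is non-constant on an interval of length $y$ is at most $Cy$. For fixed $\kappa>0$, with probability at least $1-n^{-2}$, all $|t|\le2M$ satisfy
\[
\Big|\frac1n\sum_i\{g_i(t)-g_i(0)\}-\bE\{g(t)-g(0)\}\Big|\le\kappa|t|^2+\frac\lambda2\|\gamma\|_0+C_\kappa h^2.
\]
\end{lemma}

\begin{proof}
Fix the support of $\gamma$ and let $D=k+\|\gamma\|_0$. The claim is trivial for $D>n$. Otherwise fix $r\le4M$ and $y\ge D$. Cover the ball of radius $r$ in this subspace by nets of mesh $2^{-i}r$, for $0\le i\le\lceil2\log_2n\rceil$, with log-cardinality at most $CD(i+1)$.

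A link at level $i$ has variance at most $C2^{-i}r$. By Bernstein's inequality, all such links have centred average at most $C\sqrt{2^{-i}ry(i+1)/n}+Cy(i+1)/n$, except with probability $e^{-3y(i+1)}$. The number of $g_i$ that are non-constant on a given ball of the finest net is binomial with mean at most $Cn\sqrt D/n^2\le C$. So it is at most $Cy\log n$ for all these balls, except with probability $e^{-3y}$. Summing, the supremum over $|t|\le r$ is at most $C\sqrt{ry/n}+Cy(\log n)^2/n$ with probability at least $1-e^{-y}$.

Take $y=CD\log p$ and a union bound over supports and dyadic $r\ge h$. Since $y/n=CD\lambda h$ and $h(\log n)^2\to0$, the bound is at most $\lambda D/2+Ch\max(|t|,h)$. The claim follows.
\end{proof}

An observation is classified correctly by $\beta^*+t$ exactly when $m+u^\top\theta+z^\top\gamma\ge0$. Call the event of Lemma~\ref{lem:max} for this indicator, with $\kappa=1/(2M)$, the \emph{good event}. On it, comparing $\widehat\beta$ with $\beta^*$ and using Condition (c) gives
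\begin{equation}\label{eq:crude}
|\widehat\beta-\beta^*|\le Ch,\qquad\|\widehat\beta_Z\|_0\le Ch^2/\lambda.
\end{equation}

Near $\beta^*$ we use the coordinates $\beta=\beta^*+t/(1+w^\top\theta)$, which preserve the support of $\beta-\beta^*$. In them, the indicator of correct classification and the criterion are
\[
g(t)=1\{m+(u+wm)^\top\theta+z^\top\gamma\ge0\},\qquad H(t)=\frac1n\sum_ig_i(t)-\lambda\|\gamma\|_0.
\]
On the good event, all $|t|\le c$ satisfy
\begin{equation}\label{eq:loc}
H(t)-H(0)\le-2v_0|t|^2-\tfrac\lambda2\|\gamma\|_0+Ch^2.
\end{equation}
Let $\cT=\Theta\times\Gamma$, where
\[
\Gamma=\{|\gamma|\le C_1h,\ \|\gamma\|_0\le C_1h^2/\lambda\},\qquad\Theta=\{|\theta|\le C_2h\},
\]
and first $C_1$ and then $C_2$ are chosen large. On the good event, the point $\widehat t=(\widehat\theta,\widehat\gamma)$ representing $\widehat\beta$ lies in $\cT$, and $H(\widehat t)\ge\max_\cT H-k\lambda$.

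\section{A comparison inequality}\label{app:comp}

A \emph{reward} is a random upper semicontinuous function $g:\cT\to\{0,1\}$, built from $z$ and from variables independent of $z$. It is \emph{admissible} if those variables include a real $m$ and an event $E\subset\{-r_0\le m\le0\}$ with two properties. The measure $\bP(E,m\in ds)$ has a density between $c$ and $C$ on $[-r_0,0]$, and on $E$,
\[
1\{m+z^\top\gamma\ge Ch\}\le g(t)\le1\{m+z^\top\gamma\ge-Ch\}\quad\text{for all }t\in\cT.
\]
The reward defined above is admissible. For bounded upper semicontinuous $\psi$ and nonempty compact $K$, define
\begin{gather*}
F(g,\psi)=\bE\max_{\cT}\Big\{\frac1n\sum_ig_i(t)-\lambda\|\gamma\|_0+\psi(\theta)\Big\},\qquad\pi_g(K)=\bP\big(\max_Kg=1\big),\\
R(K)=\bE\min\big\{1,\max_K|z^\top\gamma|^4\big\},\qquad d=d(K,\theta)=\max_{(\theta',\gamma)\in K}|\theta'-\theta|.
\end{gather*}
Everything in Sections~\ref{app:comp} and~\ref{app:exp} remains valid if some coordinates of $z$ and $\gamma$ are deleted.

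\begin{lemma}\label{lem:comp}
Let $g,g'$ be admissible, let $0<\epsilon\le1\le a_1$ and $a_2\ge0$, and let $\chi$ be continuous with $|\chi|\le1/2$ on $\Theta$. Suppose that for all nonempty compact $K\subset\cT$ and all $\theta\in\Theta$,
\[
\pi_g(K)+\chi(\theta)\le\pi_{g'}(K)+\epsilon|\theta|^2+a_1d^2+a_2R(K).
\]
Then $F(g,\psi+\chi)\le F(g',\psi+3\epsilon|\theta|^2)+Ca_2h^4+Ca_1^3/(\epsilon^2n)$.
\end{lemma}

\begin{proof}
We replace one observation at a time, as in Lindeberg's method (Chatterjee, 2006) and in interpolation bounds for random optimization problems (Franz and Leone, 2003).

\emph{Step 1: one replacement.} Put $\chi_1=\chi-2\epsilon|\theta|^2$. Let $\zeta\in\bR^k$ have independent Laplace coordinates of scale $\sqrt n$, independent of the data. Fix $i$ and set
\[
S(t)=\sum_{i'<i}(g_{i'}+\chi_1)+\sum_{i'>i}g'_{i'}+n\{\psi+2\epsilon|\theta|^2-\lambda\|\gamma\|_0\}+\zeta^\top\theta,
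\qquad K_v=\{S\ge\max S-v\}.
\]
Every reward satisfies
\[
\max(S+g)=\max S+\int_0^1\max_{K_v}g\,dv.
\]
Let $\theta_S$ be the $\theta$-part of a maximizer of $S$. Let $D$ be the diameter of the projection of $K_3$ on $\Theta$, and let $\theta_*$ maximize $\chi_1$ on that projection. Since $|\chi_1|\le1$, all maximizers of $S+g_i+\chi_1$ lie in $K_3$. Apply the hypothesis at $(K_v,\theta_*)$ and use $|\theta_*|^2\ge|\theta_S|^2/2-D^2$. This gives
\begin{equation}\label{eq:step}
\bE\max(S+g_i+\chi_1)-\bE\max(S+g_i')\le-\frac\epsilon2\bE|\theta_S|^2+2a_1\bE D^2+a_2\int_0^1\bE R(K_v)\,dv.
\end{equation}

\emph{Step 2: the diameter.} Fix everything except $\zeta_l$, and write $\varphi(\zeta_l)=\max S$. This function is convex, and $\varphi'(\zeta_l)=\theta_{S,l}$ almost surely. For $t\in K_3$ and $y>0$ we have $\varphi(\zeta_l\pm y)\ge\varphi(\zeta_l)-3\pm y\theta_l$. Hence
\[
\varphi'(\zeta_l-y)-3/y\le\theta_l\le\varphi'(\zeta_l+y)+3/y.
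\]
Take $y=\kappa\sqrt n$ with $\kappa\le1$. For $x\ge x'$ we have $(x-x')^2\le2(x|x|-x'|x'|)$. Also, the translates of the Laplace density by $\pm y$ differ by at most $2\sinh\kappa$ times that density. Therefore
\[
\bE\{\varphi'(\zeta_l+y)-\varphi'(\zeta_l-y)\}^2\le5\kappa\,\bE\theta_{S,l}^2,
\qquad
\bE D^2\le10\kappa\,\bE|\theta_S|^2+\frac{72k}{\kappa^2n}.
\]
With $\kappa=\epsilon/(40a_1)$, the first two terms on the right of \eqref{eq:step} sum to at most $Ca_1^3/(\epsilon^2n)$.

\emph{Step 3: $\bE R(K_v)\le Ch^4$ for $v<1$.} Add to $S$ a fresh reward of whichever kind, $g$ or $g'$, is more frequent in $S$. The new criterion is symmetric in $n'\ge n/2$ identically distributed rewards. For each of them define
\[
Y(\gamma)=|m|^3\,1_E\,1\{|m|\le z^\top\gamma+Ch\}.
\]
For the fresh one put $\rho_0=\max_{K_v}z^\top\gamma$. If $E$ holds and $|m|\le\rho_0-Ch$, the fresh reward equals one somewhere on $K_v$. Since $v<1$, it then equals one at every maximizer of the new criterion, so $Y(\gamma)=|m|^3$ there. Integrating over $m$ and using exchangeability,
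\begin{equation}\label{eq:flip}
c\,\bE\min\{r_0,(\rho_0-Ch)_+\}^4\le\frac1{n'}\,\bE\max_{\gamma\in\Gamma}\sum_{i'\le n'}Y_{i'}(\gamma).
\end{equation}
The set $\Gamma$ has an $\ell_1$-net of mesh $n^{-2}$ and log-cardinality at most $Cnh^3$. Outside an event of probability $e^{-cn^2}$, all entries of all $z_{i'}$ are at most $n$ in absolute value. After enlarging $C$ in $Y$, we may thus restrict the maximum to the net.

For fixed $\gamma$, the variable $x=|z^\top\gamma|+Ch$ has sub-Gaussian tails at scale $h$. We have $Y\le r_0x^2$ and $\bE[Y\mid z]\le Cx^4$. For small $c$ it follows that
\[
\bE e^{cY/h^2}\le1+Ch^{-2}\,\bE\big[x^4e^{cr_0x^2/h^2}\big]\le1+Ch^2.
\]
The expected maximum in \eqref{eq:flip} is therefore at most $Ch^2(nh^2+nh^3)$. This gives $\bE\min\{1,(\rho_0)_+^4\}\le Ch^4$, and the symmetry of $z$ completes the step.

\emph{Step 4: conclusion.} Sum \eqref{eq:step} over $i$ and divide by $n$. On the side of $g$, deleting $\zeta$ can only lower the expected maximum, by Jensen's inequality. On the side of $g'$, use $\zeta^\top\theta/n\le\epsilon|\theta|^2+|\zeta|^2/(4\epsilon n^2)$ and $\bE|\zeta|^2=2kn$.
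\end{proof}

\section{The effect of one observation}\label{app:exp}

Given $K$ and $z$, put $\rho(u)=\max_K(u^\top\theta+z^\top\gamma)$ and $\rho_0=\rho(0)$. Let $\theta_z$ be the $\theta$-part of a point attaining $\rho_0$, and define
\[
j(u)=\rho(u)-\rho_0-u^\top\theta_z,\qquad\Phi_K=\bE\Phi(\rho_0),\qquad J_K(a)=\bE\int j(au)\,d\nu.
\]
The function $j$ is convex and nonnegative, with $j(0)=0$. Consequently
\begin{equation}\label{eq:star}
j(au)/a\ \text{ is nondecreasing in }a>0.
\end{equation}

\begin{lemma}\label{lem:exp}
Let $0<\epsilon\le1/2$ and $h\le c\epsilon^2$. For nonempty compact $K\subset2\Theta\times\Gamma$ and $\theta\in2\Theta$,
\[
J_K(1-\epsilon)-\mathcal E\le\pi_g(K)-\Phi_K+\tfrac12\theta^\top V\theta\le J_K(1+\epsilon)+\mathcal E,
\]
where $\mathcal E=\epsilon|\theta|^2+C\epsilon^{-8}\{d^2+R(K)\}$.
\end{lemma}

\begin{proof}
Condition on $z$. Let $r=c'\epsilon^2$ with $c'$ small, and let $\vartheta=\max_{(\theta',\gamma)\in K}|\theta'|$. Then $\vartheta\le\min(r,|\theta|+d)$. If $|\rho_0|>r$, all terms are bounded by $C\le C\epsilon^{-8}\min(1,\rho_0^4)$. So assume $|\rho_0|\le r$.

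We have $\max_Kg=1$ if and only if $m+\rho(u+wm)\ge0$. As $\rho$ is $\vartheta$-Lipschitz, this is equivalent to $-m\le s(u)$, where $s(u)$ is the unique solution of $s=\rho(u-ws)$. Put $y=s(u)-\rho_0$ and $e=-ws(u)$. Then $|y|\le C\vartheta$, $|e|\le Cr$, and
\begin{equation}\label{eq:y}
y=u^\top\theta+O(d+|\theta||s(u)|),\qquad(1+w^\top\theta_z)\,y=(u-w\rho_0)^\top\theta_z+j(u+e).
\end{equation}
By Taylor's theorem,
\[
\bP\big(\max_Kg=1\mid z\big)-\Phi(\rho_0)=\int\big\{q(\rho_0,u)y+\tfrac12\partial_sq(0,u)y^2\big\}dP+O(r\vartheta^2).
\]
In the linear term use \eqref{eq:foc} and the second relation in \eqref{eq:y}. In the quadratic term use the first relation. Since $q(\rho_0,u)/q(0,u)=1+O(r)$ and $j\ge0$, the right side equals
\[
\{1+O(r)\}\int j(u+e)\,d\nu-\tfrac12\theta^\top V\theta+O\big(r|\theta|^2+|\theta|d+d^2+\vartheta\rho_0^2\big).
\]
The last term is at most $\epsilon|\theta|^2+C\epsilon^{-1}(d^2+\rho_0^4)$ in absolute value.

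It remains to remove $e$. Write $J(a)=\int j(au)\,d\nu$. Let $\bar\nu$ be the normalization of $\nu$, and let $\Sigma_\nu\succeq cI$ be its covariance. For $|x|\le c$, the measure $(1+2x^\top\Sigma_\nu^{-1}u)\bar\nu(du)$ is a probability measure with mean $2x$ and is at most $2\bar\nu$. Jensen's inequality gives $j(x)\le CJ(1/2)$. With $\alpha=\sqrt r$, apply convexity to
\[
u+e=(1-\alpha)\frac u{1-\alpha}+\alpha\frac e\alpha,\qquad(1-\alpha)u=(1-\alpha)(u+e)+\alpha\frac{-(1-\alpha)e}\alpha.
\]
This yields
\[
(1-C\alpha)J(1-\alpha)\le\int j(u+e)\,d\nu\le(1+C\alpha)J\big(1/(1-\alpha)\big).
\]
For small $c'$, property \eqref{eq:star} absorbs all factors $1+O(\alpha)$ into the arguments $1\pm\epsilon$. Averaging over $z$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

We compare both $U$ and $k$ rarely selected noise covariates with a stationary model. The comparisons lose constant factors in the curvature, and the next lemma shows that this is harmless. It is a weak form of energy dissipation for Burgers' equation, written through the Hopf--Lax formula.

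\begin{lemma}\label{lem:burg}
Let $G$ be a uniformly bounded, upper semicontinuous, stationary random function on $\bR^k$. Put $f(v)=\bE\max_\theta\{G(\theta)-v|\theta|^2\}$. For $0<v'\le v$,
\[
f(v')-f(v)\le C_{k,v/v'}\{f(v/2)-f(v)\}.
\]
\end{lemma}

\begin{proof}
Let $\bar G(x)=\max_\theta\{G(\theta)-v|\theta-x|^2\}$, and let $\Delta(x)$ be the largest value of $|\theta-x|$ among maximizers. The law of $\Delta(x)$ does not depend on $x$, and $\frac v2\bE\Delta(0)^2\le f(v/2)-f(v)$.

For a unit vector $\omega$, the function $r\mapsto\bar G(r\omega)$ is locally Lipschitz. Its derivative is at most $2v\Delta(r\omega)$ wherever it exists. Hence, for $r\ge0$,
\[
\bar G(r\omega)-\bar G(0)-\tfrac12v'r^2\le Y(\omega):=\int_0^\infty\{2v\Delta(y\omega)-v'y\}_+\,dy,
\qquad\bE Y(\omega)=\frac{2v^2}{v'}\bE\Delta(0)^2.
\]
Let $\theta=r\omega_0$ with $|\omega_0|=1$. If $|\omega-\omega_0|^2\le v'/(2v)$, then $G(\theta)\le\bar G(r\omega)+v'r^2/2$. So $G(\theta)-v'|\theta|^2-\bar G(0)\le Y(\omega)$ for every $\omega$ in this cap. The left side is therefore at most $C_{k,v/v'}$ times the average of $Y$ over the sphere. Maximize over $\theta$ and take expectations.
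\end{proof}

Put $F_0=\bE\max_\Gamma H(0,\gamma)$. We shall prove that
\begin{equation}\label{eq:goal}
F(g,v_0|\theta|^2)-F_0\le C(\lambda+h^4).
\end{equation}
On the good event,
\[
v_0|\widehat\theta|^2\le\max_\cT(H+v_0|\theta|^2)-\max_\Gamma H(0,\cdot)+k\lambda,
\]
and the right side is always nonnegative. On that event we also have $|\widehat\beta_U-\beta_U^*|\le2|\widehat\theta|$. Thus \eqref{eq:goal} implies the theorem.

\medskip\noindent\emph{Step 1: spare covariates.}
Draw $k$ indices of $Z$ independently and uniformly. Condition on the event that none lies in the neighbourhood of another, which has probability at least $1-k^2/n$. Call the resulting set $I$, and let $N=\bigcup_{l\in I}N_l$. Each fixed index lies in $N$ with probability at most $2k/n$.

Consider the two maximizations defining $F(g,v_0|\theta|^2)$ and $F_0$. The constraint $\gamma_N=0$ matters only if $N$ meets the support of a chosen maximizer. This has probability at most $Ch^2/(n\lambda)\le Ch^3$. On the good event the loss is then at most $Ch^2$, by \eqref{eq:loc}, because $t=0$ remains feasible. We can therefore fix $I$ so that the constraint lowers both expectations by at most $Ch^5$.

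From now on delete the coordinates in $N$ from $z$ and $\gamma$, and write $F^N$ and $F_0^N$ for the resulting quantities. By Condition (a), the coordinates of $z_I$ are symmetric and mutually independent, and $z_I$ is independent of $m$ and the remaining $z$. Define
\[
g^Z(t)=1\{m+z_I^\top\theta+z^\top\gamma\ge0\}.
\]
This reward is admissible, with $E=\{-r_0\le m\le0,\ |z_I|\le C\}$. Using the covariates in $I$ costs at most $k\lambda$ in the original criterion $H(0,\cdot)$. Hence \eqref{eq:loc} gives
\begin{equation}\label{eq:spare}
F^N(g^Z,0)\le F_0+k\lambda+Cn^{-2}\le F_0^N+k\lambda+Ce_n.
\end{equation}

\medskip\noindent\emph{Step 2: a stationary model.}
The density of $m$ is at least $2/M$ on $[-r_0,r_0]$. Split its law into a \emph{periodic} part, with constant density $1/M$ on this interval, and an \emph{ordinary} remainder. Let $\xi$ be uniform on $\{-1,1\}^k$ and independent of everything else. Put $\varpi(y)=1\{\sin(\pi y/(2r_0))\ge0\}$. For $a\ge0$ define
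\[
g^\circ_a(t)=\begin{cases}\varpi(m+a\xi^\top\theta+z^\top\gamma)&\text{for a periodic observation},\\1\{m+z^\top\gamma\ge0\}&\text{for an ordinary observation}.\end{cases}
\]
The ordinary observations make $g_a^\circ$ admissible.

We have $\varpi(2r_0-y)=\varpi(y)$, and $(\xi,z)$ is symmetric. So the law of a periodic reward is unchanged if $m$ is taken uniform on the full period $[-r_0,3r_0]$. That law is invariant under translations of $\theta$. It follows that
\[
G(\theta)=\max_{\gamma\in\Gamma}\Big\{\frac1n\sum_ig^\circ_{1,i}(\theta,\gamma)-\lambda\|\gamma\|_0\Big\}
\]
is stationary on $\bR^k$. Define $f$ as in Lemma~\ref{lem:burg}.

When $\max_K|z^\top\gamma|\le r_0/2$, the function $\varpi$ acts on $K$ as the indicator of $[0,\infty)$. Hence, for fixed $a$,
\begin{equation}\label{eq:ref}
\pi_{g_a^\circ}(K)=\Phi_K+M^{-1}\bE j(a\xi)+O(R(K)).
\end{equation}

\medskip\noindent\emph{Step 3: three comparisons.}
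First, a nonnegative convex function on a cube is bounded by the sum of its values at the vertices. Together with \eqref{eq:star}, this gives a constant $a_+\ge1$ with $J_K(3/2)\le M^{-1}\bE j(a_+\xi)$. By Lemma~\ref{lem:exp}, \eqref{eq:foc} and \eqref{eq:ref}, Lemma~\ref{lem:comp} applies to $(g,g^\circ_{a_+})$ with $\chi=4v_0|\theta|^2$ and $\epsilon=v_0/3$. With $v'=2v_0/a_+^2$, we obtain
\begin{equation}\label{eq:c1}
F^N(g,v_0|\theta|^2)\le F^N(g^\circ_{a_+},-2v_0|\theta|^2)+Ce_n\le f(v')+Ce_n.
\end{equation}

Second, $\pi_{g^Z}(K)=\bE\Phi(\rho(z_I))$. For $|\rho_0|\le r_0/2$ and all real $y$, we have $\Phi(\rho_0+y)\ge\Phi(\rho_0)+\Phi'(\rho_0)y-Cy^2$. Condition (a) gives $\bE|Z_l|\ge a_-$ for a constant $a_-\in(0,1]$. Jensen's inequality given the signs of $z_I$, followed by coordinatewise contraction, shows that $\bE[j(z_I)\mid z]\ge\bE[j(a_-\xi)\mid z]$. Hence
\[
\pi_{g^\circ_{a_-}}(K)-v_1|\theta|^2\le\pi_{g^Z}(K)+C\{d^2+R(K)\},
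\]
where $v_1$ does not depend on $C_2$. Lemma~\ref{lem:comp} with $\epsilon=1/3$ gives
\[
F^N\big(g^\circ_{a_-},-(v_1+1)|\theta|^2\big)\le F^N(g^Z,0)+Ce_n.
\]
Put $\bar v=(v_1+1)/a_-^2$. All maximizers of $G-\bar v|\theta|^2$ have $|\theta|\le1$. Since $\bE g_1^\circ(\theta,\gamma)$ does not depend on $\theta$, Lemma~\ref{lem:max} shows that they have $|\theta|\le Ch$ with probability at least $1-n^{-2}$, with $C$ free of $C_2$. For large $C_2$ they then lie in $a_-\Theta$. Therefore
\begin{equation}\label{eq:c2}
f(\bar v)\le F^N(g^Z,0)+Ce_n.
\end{equation}

Third, the reward $t\mapsto g(0,\gamma)$ has $\pi(K)=\Phi_K$. Compare it with $g^\circ_0$, using \eqref{eq:ref} and Lemma~\ref{lem:comp} with $\chi=0$, $\epsilon=1/3$ and $\psi=-|\theta|^2$. This gives
\begin{equation}\label{eq:c3}
F_0^N\le\bE G(0)+Ce_n\le f(2\bar v)+Ce_n.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
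By \eqref{eq:spare}, \eqref{eq:c2} and \eqref{eq:c3},
\[
F_0^N-Ce_n\le f(2\bar v)\le f(\bar v)\le F_0^N+k\lambda+Ce_n.
\]
Lemma~\ref{lem:burg} with $v=2\bar v$ gives $f(v')\le F_0^N+C(\lambda+e_n)$. Now \eqref{eq:c1}, Step 1 and $1/n\le\lambda$ yield \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:med}}

Put $\sigma=(nh)^{-1/2}$, $\ell=\log p$, $\tau=\ell^{-3}$ and $\epsilon=\tau^4$. Since $e_n/\sigma^2=nh^5+h$ is polynomially small, it is of smaller order than every fixed power of $\tau$. We write $\approx$ for equality up to $O(\ell\tau^4)$.

Let $\psi_0(\theta)=-\lambda\sum1\{\theta_{l'}\ne0\}$, where the sum runs over the penalized coordinates of $U$ whose true coefficient is zero. By Condition (d), $\widehat t$ maximizes $H+\psi_0$ over $\cT$ on the good event. Off that event, redefine $\widehat t$ to be any such maximizer. Put $\widehat x=\widehat\theta/\sigma$ and
\[
\Lambda(\psi)=\sigma^{-2}\big\{F\big(g,\psi_0+\sigma^2\psi(\cdot/\sigma)\big)-F(g,\psi_0)\big\}.
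\]
The functional $\Lambda$ is convex and monotone, and $\Lambda(0)=0$. By \eqref{eq:goal}, $\Lambda(v_0|x|^2)\le C\ell$. So $|\Lambda|\le C\ell$ on functions bounded in absolute value by $C+v_0|x|^2$. Below, $\psi$ denotes any $C$-Lipschitz function with $|\psi(0)|\le C$. Convexity gives
\begin{equation}\label{eq:cont}
\Lambda(\psi+\psi_1)\approx\Lambda(\psi)\qquad\text{whenever }|\psi_1(x)|\le C\epsilon(1+|x|^2).
\end{equation}

\medskip\noindent\emph{Step 1: shifts and reflections.}
Let $b$ be a multiple of the $l$th basis vector $\mathbf e_l$ with $|b|\le1$. Let $\varsigma=1$; if $\nu$ is symmetric, also allow $\varsigma=-1$. Put
\[
\theta'=\varsigma\frac{1+\epsilon}{1-\epsilon}\theta+\sigma b,\qquad g'(t)=g(\theta',\gamma).
\]
Then $g'$ is admissible and $\psi_0(\theta')=\psi_0(\theta)$. The image $K'$ of $K$ under this map satisfies $\Phi_{K'}=\Phi_K$ and $J_{K'}(1-\epsilon)=J_K(1+\epsilon)$. Applying Lemma~\ref{lem:exp} to $K$ and $K'$ gives
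\[
\pi_g(K)+\tfrac12\theta^\top V\theta-\tfrac12\theta'^\top V\theta'-\epsilon|\theta'|^2\le\pi_{g'}(K)+\epsilon|\theta|^2+C\epsilon^{-8}\{d^2+R(K)\}.
\]
Apply Lemma~\ref{lem:comp} and change variables to $\theta'\in2\Theta$. By \eqref{eq:loc} and $\sigma=o(h)$, the resulting maximum over $2\Theta\times\Gamma$ is attained in $\cT$ on the good event. Using \eqref{eq:cont}, we obtain
\[
\Lambda(\psi)\le\Lambda\big(\psi(\varsigma(x-b))+b^\top Vx\big)-\tfrac12b^\top Vb+O(\ell\tau^4).
\]
The inverse transformation gives the opposite inequality. Hence
\begin{equation}\label{eq:inv}
\Lambda(\psi+b^\top Vx)\approx\Lambda(\psi(x+b))+\tfrac12b^\top Vb,\qquad\Lambda(\psi)\approx\Lambda(\psi(-x)).
\end{equation}
Here and below, statements about reflections require $\nu$ to be symmetric.

\medskip\noindent\emph{Step 2: a small linear tilt is an undetectable change of law.}
Let $|\mu|\le C\tau$, and put $\delta=\sigma(\bE UU^\top)^{-1}\mu$ and $\bar h=\tau^{-3/2}h$. Define
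\[
q_\mu(s,u)=q(s,u)+\delta^\top u\,1\{|s|\le\bar h\}.
\]
Since $\int u\,dP=0$, this is a probability density. Its $\chi^2$ divergence from $q$ is at most $C|\delta|^2\bar h\le C\tau^{1/2}/n$. So the laws of the two samples are within $C\tau^{1/4}$ in total variation.

Write $g_\mu$, $\Lambda_\mu$ and $\bE_\mu$ for $g$, $\Lambda$ and $\bE$ under $q_\mu$. We keep $w$, $\cT$ and the conditional law of $\widehat t$ given $(m_i,u_i,z_i)_{i\le n}$ unchanged. With $s(u)$ as in the proof of Lemma~\ref{lem:exp},
\[
\pi_{g_\mu}(K)-\pi_g(K)=\bE\int\delta^\top u\,\max\{-\bar h,\min(\bar h,s(u))\}\,dP.
\]
If $|\rho_0|\le\bar h/2$, no truncation occurs, and by \eqref{eq:y} the integral is $\sigma\mu^\top\theta+O(|\delta|(d+\bar h|\theta|))$. In all cases the integral is $O(|\delta|(|\theta|+d))$, because $s(\cdot)$ is $2\vartheta$-Lipschitz. Moreover $\bP(|\rho_0|>\bar h/2)\le CR(K)^{1/2}/\bar h^2$. Therefore
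\begin{align*}
|\pi_{g_\mu}(K)-\pi_g(K)-\sigma\mu^\top\theta|
&\le C\tau\sigma\big\{d+\bar h|\theta|+|\theta|R(K)^{1/2}/\bar h^2\big\}\\
&\le\epsilon|\theta|^2+\epsilon\sigma^2+C\epsilon^{-1}\big\{d^2+\tau^2\sigma^2\bar h^2+\tau^2\sigma^2R(K)/\bar h^4\big\}.
\end{align*}
Note that $\epsilon^{-1}\tau^2(h/\bar h)^4=\tau^4$. Lemma~\ref{lem:comp}, applied in both directions, and \eqref{eq:cont} give
\[
\Lambda_\mu(\psi)\approx\Lambda(\psi+\mu^\top x)-\Lambda(\mu^\top x).
\]
Take $b=3\tau\mathbf e_l$. Combining the last display with \eqref{eq:inv},
\begin{equation}\label{eq:inv2}
\Lambda_{\mu+Vb}(\psi)\approx\Lambda_\mu(\psi(x+b)),\qquad\Lambda_{-\mu}(\psi)\approx\Lambda_\mu(\psi(-x)).
\end{equation}

\medskip\noindent\emph{Step 3: from maxima to maximizers.}
Let $\eta=\tau^{5/2}$. For every tilt $\mu'$ as in Step 2 and every $1$-Lipschitz $\phi$,
\begin{equation}\label{eq:der}
0\le\Lambda_{\mu'}(\eta\phi(x_l))-\eta\,\bE_{\mu'}\phi(\widehat x_l)\le\Lambda_{\mu'}(\eta x_l)+\Lambda_{\mu'}(-\eta x_l).
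\end{equation}
The first inequality follows by evaluating the perturbed criterion at $\widehat t$. For the second, use $\phi(x_l)\le\phi(\widehat x_l)+|x_l-\widehat x_l|$. Each of the perturbations $\pm\eta(x_l-\widehat x_l)$ raises the maximum by a nonnegative amount. The larger increase is at most their sum, in which $\widehat x_l$ cancels.

The convex function $y\mapsto\Lambda(yx_l)$ is $C\ell$-Lipschitz on $[-1,1]$. Its second differences of step $\eta$, at the points $\eta,2\eta,\ldots$ up to $\tau$, sum to at most $C\ell\eta$. At one such point $y$, the second difference is at most $C\ell\eta^2/\tau=C\ell\tau^4$. Take $\mu=y\mathbf e_l$. By Step 2, the right side of \eqref{eq:der} is $O(\ell\tau^4)$ for $\mu'=\mu$, $\mu+Vb$ and $-\mu$.

Now let $\phi$ take values in $[0,\tau]$. By \eqref{eq:inv2} and \eqref{eq:der},
\[
\bE_{\mu+Vb}\phi(\widehat x_l)=\bE_\mu\phi(\widehat x_l+3\tau)+O(\ell\tau^{3/2}),\qquad
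\bE_{-\mu}\phi(\widehat x_l)=\bE_\mu\phi(-\widehat x_l)+O(\ell\tau^{3/2}).
\]
Replacing each tilted expectation by $\bE$ costs $O(\tau^{5/4})$, and $\ell\tau^{1/2}\to0$. Hence
\[
\bE\phi(\widehat x_l+3\tau)-\bE\phi(\widehat x_l)=o(\tau),\qquad\bE\phi(-\widehat x_l)-\bE\phi(\widehat x_l)=o(\tau).
\]
In the first relation take $\phi(y)=\min\{\tau,(y-y_0-\tau)_+\}$. It satisfies $\phi(y+3\tau)-\phi(y)\ge\tau1\{|y-y_0|\le\tau\}$. The choices $y_0=\pm\tau$ give $\bP(|\widehat x_l|\le2\tau)\to0$. In the second relation take $\phi(y)=\min(\tau,y_+)$, which then gives $\bP(\widehat x_l>0)-\bP(\widehat x_l<0)\to0$.

On the good event, $\widehat\beta_l-\beta_l^*=\sigma\widehat x_l\{1+O(h)\}$. Both claims follow. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Here $h=(\log p/n)^{1/5}$ and $\lambda=h^4$. Theorem~\ref{thm:rate} bounds the error of $\bar\beta_U$. Comparison with $\beta=0$ shows that always $\|\widehat\beta\|_0\le1/\lambda\le n$. So \eqref{eq:crude} gives $\bE\|\widehat\beta_Z\|_0\le Cnh^3$ and $\bE|\widehat\beta_Z|^2\le Ch^2$. Selection probabilities are constant on orbits, so each coordinate of $Z$ is selected with probability at most $Ch^3$. Since
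\[
\bar\beta_l^2\le\sum_{b\ne b'}\big(\widehat\beta_l^{(b)}\big)^2\,1\{\widehat\beta_l^{(b')}\ne0\},
\]
independence of the fits gives $\bE|\bar\beta_Z|^2\le Ch^5$.

For the lower bound we use Fano's method, as Feng, Ning and Zhao (2022) did in their model. Let $X_0$ be uniform on $[-1,1]$, and let the other covariates be independent random signs. Let $\varphi:\bR\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For a small constant $c_0$, let the $l$th law have
\[
\bE[A\mid X]=\tfrac12\{X_0+c_0h^2X_l\,\varphi(X_0/h)\}.
\]
With $T=X_0+c_0h^2X_l$ we have $\bE[A\mid X]\,\sgn(T)\ge|T|/4$, so $\beta^*=c_0h^2\mathbf e_l$. All the assumptions hold for large $M$, with $X_l$ placed in $U$. With $3n$ observations, the Kullback--Leibler divergence between any two of these laws is at most $Cc_0^2nh^5=Cc_0^2\log p$. Their parameters are $\sqrt2c_0h^2$ apart, and there are at least $p$ of them. Fano's inequality gives risk at least $ch^4$.
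\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
The interval misses $\beta_l^*$ with probability $\bP(\widehat\beta_l>\beta_l^*)^B+\bP(\widehat\beta_l<\beta_l^*)^B$, so Theorem~\ref{thm:med} gives the coverage. The length is at most $\sum_b|\widehat\beta_l^{(b)}-\beta_l^*|$, which Theorem~\ref{thm:rate} bounds. If $l$ is a coordinate of $Z$, replacing $Z$ by $-Z$ shows that $\widehat\beta_l$ is symmetric about $\beta_l^*=0$. Both probabilities are then at most $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nuis}]
Condition on the sample used for the nuisance parameters. The law of a binary label given $X$ is determined by its mean. By Condition (e), the conditional means of $\widetilde A$ and $A^\circ$ differ uniformly by $o_p(n^{-1/2})$, and the latter lies in $[-1/2,1/2]$. The $\chi^2$ divergence per observation is therefore $o_p(1/n)$, and the two samples are $o_p(1)$ apart in total variation.
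\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Annals of Statistics} 47, 720--757.
\item Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Annals of Probability} 34, 2061--2076.
\item Chen, L.-Y. and Lee, S. (2018a). Best subset binary prediction. \emph{Journal of Econometrics} 206, 39--56.
\item Chen, L.-Y. and Lee, S. (2018b). High dimensional classification through $\ell_0$-penalized empirical risk minimization. arXiv:1811.09540.
\item Feng, H., Duan, J., Ning, Y. and Zhao, J. (2024). Test of significance for high-dimensional thresholds with application to individualized minimal clinically important difference. \emph{Journal of the American Statistical Association} 119.
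\item Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. \emph{Annals of Statistics} 50. arXiv:1905.10888.
\item Franz, S. and Leone, M. (2003). Replica bounds for optimization problems and diluted spin systems. \emph{Journal of Statistical Physics} 111, 535--564.
\item Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.
\item Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. \emph{Econometric Theory} 9, 1--18.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.
\item Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{Journal of Machine Learning Research} 21.
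\item Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{Journal of the Royal Statistical Society, Series B} 86. arXiv:2105.14577.
\item Liang, M., Ning, Y., Smith, M. A. and Zhao, Y.-Q. (2024). Inference with non-differentiable surrogate loss in a general high-dimensional classification framework. arXiv:2405.11723.
\item Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.
\item Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics} 3, 205--228.
\item Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Annals of Statistics} 49. arXiv:1903.10063.
\item Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Annals of Statistics} 45, 158--195.
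\item Shi, C., Lu, W. and Song, R. (2018). A massive data framework for M-estimators with cubic-rate. \emph{Journal of the American Statistical Association} 113. arXiv:1605.07249.
\item Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
\item Zadrozny, B., Langford, J. and Abe, N. (2003). Cost-sensitive learning by cost-proportionate example weighting. \emph{IEEE International Conference on Data Mining}, 435--442.
\end{list}

\end{document}
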